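# Scoring from contests when the choice axiom almost holds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contest scores are justified by Luce's choice axiom, which real contests satisfy at best approximately. This article proves a sharp quantitative form of Luce's theorem. Suppose that teams enter contests independently, with arbitrary probabilities, and that the axiom fails by at most $\varepsilon$ on average when a random contest is compared with its union with a second, independent contest. Then one vector of scores reproduces the expected division of the prize with average error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. The constant does not depend on the number of teams, the size of the contests or the range of the scores. An electorate with three preference orders shows that the bound is optimal, including the logarithm. Under the same entry assumption, we obtain a test of the axiom whose cost depends on the number of teams only through expected contest size, provided that contests can be chosen and repeated. We also obtain a sharp rationalizability theorem for deterministic choice, and a weaker universal bound for the scores of Schnakenberg and Penn.

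## 1. INTRODUCTION

A score summarizes a competitor with one number. That number can predict performance against every field of rivals only if the field does not change how competitors fare relative to one another. Luce (1959) turned this requirement into an axiom and showed that it produces scores. Schnakenberg and Penn (2013) use the axiom to score teams from contests of any size. They also observe that it will not always be true, and ask what scores mean when it fails.

Luce's theorem does not answer this question, because its hypothesis is an exact identity for all nested pairs of contests. An analyst can check a sample of these identities and will at best find small discrepancies. Does it follow that scores describe the contests well? With $n$ teams there are about $2^n$ contests, and small discrepancies might accumulate across them.

A simple example shows that some amplification is unavoidable. Three equal factions rank three candidates as $1\succ2\succ3$, $2\succ3\succ1$ and $3\succ1\succ2$. The vote shares are as follows.

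| Contest | Vote shares |
|---|---|
| 1, 2 | 2/3, 1/3 |
| 2, 3 | 2/3, 1/3 |
| 3, 1 | 2/3, 1/3 |
| 1, 2, 3 | 1/3, 1/3, 1/3 |

Let each candidate run with a small probability $p$. Any scores mispredict one of the two-candidate races, so their average error is at least of order $p^2$. A violation of the axiom appears only when all three candidates run, so the average violation is of order $p^3$. The error can therefore be an arbitrarily large multiple of the violation.

We show that cycles of this kind are, up to a constant, the worst possible case when teams enter independently. Draw a contest, merge it with a second independent contest, and suppose that the axiom fails by at most $\varepsilon\le1/2$ on average between the first contest and the merger. Theorem 1 produces scores whose average error is at most

$$C\sqrt{\varepsilon\log(1/\varepsilon)},$$

where $C$ is a universal constant. Nothing else is assumed about outcomes. They need not come from utility maximization, shares may be zero, and a small fraction of contests may behave arbitrarily. Theorem 4 shows that the order of the bound cannot be improved.

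## 2. PREVIOUS APPROACHES TO EXACT AND APPROXIMATE INDEPENDENCE

With positive shares, Luce's exact theorem is proved by using the shares in the contest among all teams as scores. Cerreia-Vioglio et al. (2021) treat the axiom without positivity. Jech (1983) scores pairwise contests from a product rule on triples, and Schnakenberg and Penn (2013) extend his existence and uniqueness results to larger contests. These arguments do not apply under an average hypothesis. When typical contests are large but omit many teams, both the contest among all teams and the pairwise contests have negligible probability, so their outcomes can be arbitrary.

The closest approximate results known to us concern pairs. Fox and Sudakov (2008) show that a tournament that is $\delta$-far from transitive has a proportion at least of order $\delta^2$ of cyclic triples. This is the precedent for our square root. Georgakopoulos and Tyros (2018) show that the Bradley–Terry condition on a weighted tournament can be tested in constant time. We know of no published bound for contests of arbitrary size that assumes only a small average violation and is uniform in the number of teams.

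The form of our question comes from quantitative versions of Arrow's theorem (Kalai 2002; Mossel 2012). Comparing overlapping random sets is the idea behind direct product testing (Dinur and Steurer 2014). In that literature local answers are supposed to be equal on overlaps. Here they are only supposed to be proportional, with unknown factors that can be arbitrarily large. We recover these factors with a version of the product-limit recursion of Kaplan and Meier (1958) and Lynden-Bell (1971).

Statistical tests of the axiom, such as that of Hausman and McFadden (1984), also compare nested sets of alternatives. Seshadri and Ugander (2019) prove that a general test needs exponentially many observations when each comes from an independently drawn contest and all subsets are of interest. Section 4.1 shows that this barrier disappears when the analyst can choose contests and repeat them.

## 3. THE MODEL

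The set of teams is $N=\{1,\dots,n\}$. A *contest* is a nonempty set of teams, each with one entry. A *rule* assigns to each contest $C$ a probability vector $P(\cdot,C)$ on $C$. We read $P(x,C)$ as the expected share of team $x$, or as its probability of winning.

For a vector $f$ we write $f(X)=\sum_{x\in X}f_x$, and similarly $P(X,C)$. We abbreviate $a\cup\{x\}$ to $a\cup x$. Positive *scores* $v$ define the rule $P_v(x,C)=v_x/v(C)$.

**Axiom 1** *(Luce). For all $x\in A\subseteq B$, we have $P(x,B)=P(x,A)P(A,B)$.*

We do not assume this axiom. Our one assumption concerns how contests are formed.

**Assumption 1** *(Independent entry). A random field contains each team $x$ independently with probability $p_x\in(0,1)$.*

Taking every $p_x=1/2$ gives the uniform distribution on all subsets. Throughout, $A$ and $A'$ are independent fields.

**Definitions:** *"Violation" and "misfit."*

1. For $a\subseteq B$, let $V(a,B)=\sum_{x\in a}|P(x,B)-P(x,a)P(a,B)|$. The *violation* of the rule is $\mathcal V=\mathbb E\,V(A,A\cup A')$.

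2. The *misfit* of scores $v$ is $\mathcal M(v)=\mathbb E\,\|P(\cdot,A)-P_v(\cdot,A)\|$.

An unmarked norm is the $\ell_1$ norm, and empty fields contribute zero. The notation $X\lesssim Y$ means that $X\le CY$ for a universal constant $C$.

We use three elementary facts. First, $A\cup x$ has the law of $A$ given $x\in A$. Hence, for any function $F$,

$$\mathbb E\sum_{x\in A}F(x,A)=\sum_xp_x\,\mathbb E F(x,A\cup x). \tag{1}$$

The identity holds for each $x$ separately, even after conditioning on the entry of other teams. Second, nonzero nonnegative vectors satisfy

$$\Big\|\frac f{\|f\|}-\frac h{\|h\|}\Big\|\le\frac{2\|f-h\|}{\|h\|}. \tag{2}$$

Third, let $f,h$ be nonnegative vectors on $B$ with totals at most one, and put $d_A(f)=\sum_{i\in A}|f_i-f(A)P(i,A)|$. Then

$$\sum_{i,j\in B}|f_ih_j-f_jh_i|\le8\,\mathbb E\big[d_A(f)+d_A(h)\mid A\cup A'=B\big]. \tag{3}$$

Indeed, replacing $f$ and then $h$ by multiples of $P(\cdot,A)$ bounds the sum over $i,j\in A$ by $2d_A(f)+2d_A(h)$. Given $A\cup A'=B$, the members $x$ of $B$ lie in $A$ independently with probabilities $1/(2-p_x)\ge1/2$. Each pair is therefore counted with probability at least $1/4$.

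### 3.1. *Existence of approximate scores*

Fix $\varepsilon\in(0,1/2]$ with $\mathcal V\le\varepsilon$. Each field suggests provisional scores, namely the odds of each team against that field. These are reliable only for teams that do not overwhelm the field, so no single field need supply all the scores.

Lemma 1 derives an approximate product rule for two fields and a team. Lemma 2 orders the teams so that a field is seldom overwhelmed by a team ranked below its best member. Lemmas 3 and 4 select provisional scores for each possible best member and show that they nearly agree up to scale. Lemma 5 joins them into one vector.

For sets $a,b$ and a team $x$, define

$$t_x(a)=\frac{P(x,a\cup x)}{P(x,a\cup x)+P(a,a\cup x)},\qquad \rho(a,b)=\frac{P(a,a\cup b)}{P(a,a\cup b)+P(b,a\cup b)},$$

with $\rho(\emptyset,\emptyset)=1/2$. Both denominators lie in $[1,2]$. If $x\in a$, then $t_x(a)=P(x,a)/(1+P(x,a))\le1/2$. The failure of the product rule on $(a,b,x)$ is

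$$\Delta_x(a,b)=\big|\rho(a,b)\,t_x(a)(1-t_x(b))-\rho(b,a)\,t_x(b)(1-t_x(a))\big|.$$

For $a\cup x\subseteq C$, let $e_x(a,C)=|P(x,C)-P(x,a\cup x)P(a\cup x,C)|$, and put

$$m(a,b)=\sum_{x\in a\cup b}\big[e_x(a,a\cup b)+e_x(b,a\cup b)\big].$$

We have

$$\mathbb E\sum_{x\in A\cup A'}e_x(A,A\cup A')\le2\varepsilon. \tag{4}$$

The terms with $x\in A$ contribute $\mathcal V$. The pair $(A\cup x,A\cup A')$ has the same law given $x\in A'\setminus A$ as given $x\in A$, and the former event is less likely. The remaining terms therefore contribute at most $\mathcal V$.

**Lemma 1** *We have $\sum_{x\in a\cup b}\Delta_x(a,b)\le m(a,b)$. There is also a symmetric function $D\ge m$, with $\mathbb E D(A,A')\le9\varepsilon$, such that for every $T\subseteq N$,*

$$\sum_{x\in T}p_x\Delta_x(a,b)\le16D(a,b)\Big(1+\sum_{x\in T}p_x\big(t_x(a)+t_x(b)\big)\Big).$$

*Proof:* Put $B=a\cup b$ and $C=B\cup x$. Let $\alpha,\beta,\xi$ be the shares of $a,b,x$ in $C$, so that $\alpha+\beta+\xi\ge1$. Write $s=t_x(a)$, $t=t_x(b)$, $\rho=\rho(a,b)$, and

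$$E_1=s\alpha-(1-s)\xi,\qquad E_2=t\beta-(1-t)\xi,\qquad E_3=(1-\rho)\alpha-\rho\beta.$$

Checking the cases $x\in a$ and $x\notin a$ gives $|E_1|\le e_x(a,C)$. Likewise $|E_2|\le e_x(b,C)$. Direct expansion gives

$$\big[\rho s(1-t)-(1-\rho)t(1-s)\big](\alpha+\beta+\xi)=(1-\rho t)E_1-\big(1-(1-\rho)s\big)E_2-(s+t-st)E_3.$$

Therefore

$$\Delta_x\le e_x(a,C)+e_x(b,C)+(s+t)|E_3|.$$

If $x\in B$ or $B=\emptyset$, then $E_3=0$. This proves the first claim.

For the other case, let $\varphi(B)=\mathbb E[V(A,B)\mid A\cup A'=B]$. Apply (3) to the restrictions of $P(\cdot,C)$ and $P(\cdot,B)$ to $B$:

$$|E_3|\le8\varphi(B)+8\,\mathbb E[V(A,C)\mid A\cup A'=B]\le8\varphi(B)+\frac{16\varphi(C)}{1-p_x}.$$

For the last step, note that the law of $A$ given $A\cup A'=B$ equals its law given $A\cup A'=C$ and $x\notin A$. Given $A\cup A'=C$, the event $x\notin A$ has probability $(1-p_x)/(2-p_x)$.

The claimed inequality now holds with

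$$\begin{aligned}D(a,b)={}&m(a,b)+\varphi(B)+\sum_xp_x\big[e_x(a,B\cup x)+e_x(b,B\cup x)\big]\\&+\sum_{x\notin B}\frac{p_x}{1-p_x}\big(t_x(a)+t_x(b)\big)\varphi(B\cup x).\end{aligned}$$

By (4) and (1), the first three terms have means at most $4\varepsilon$, $\varepsilon$ and $2\varepsilon$. The event $x\notin A$ is independent of $(A\cup x,A')$, so each half of the last term has mean at most

$$\sum_xp_x\mathbb E\big[P(x,A\cup x)\varphi(A\cup x\cup A')\big]=\mathbb E\sum_{x\in A}P(x,A)\varphi(A\cup A')\le\varepsilon.\qquad\square$$

Substituting the formula for $t_i(b)$ with $i\in b$ into the first claim gives

$$\sum_{i\in b}\big|\rho(a,b)t_i(a)-\rho(b,a)P(i,b)(1-t_i(a))\big|\le2m(a,b). \tag{5}$$

Now number the teams so that $\mathbb E\,t_1(A)\ge\dots\ge\mathbb E\,t_n(A)$. The *leader* of a nonempty field is its first member. Put

$$\sigma_y=\prod_{i<y}(1-p_i),\qquad \mu_y=p_y\sigma_y.$$

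Thus $\mu_y$ is the probability that $y$ leads. For a field $a$ with leader $z$, define

$$H(a)=\{x>z:t_x(a)>2/3\},\qquad I(a)=\sum_{x\in H(a)}p_x,\qquad S(a)=\sum_{x>z}p_xt_x(a).$$

The set $H(a)$ contains the later teams that overwhelm $a$. Note that $I\le3S/2$. Write $D(a)=\mathbb E D(a,A)$.

**Lemma 2** *Let $a$ have leader $z$, and write $H,I,S$ for $H(a),I(a),S(a)$. Then*

$$\sum_{x\in H}p_x\,\mathbb E\big[t_x(A)(1-t_x(A))\big]\lesssim(1+I)D(a), \tag{6}$$

$$\frac{\sigma_z\,I\,S}{(1+S)^2}\lesssim(1+I)D(a). \tag{7}$$

*Proof:* Let $b$ be a random field and write $\rho=\rho(a,b)$. For $x\in H$ and $t=t_x(b)$, the definition of $\Delta_x$ gives

$$\rho(1-t)\le\tfrac12(1-\rho)t+\tfrac32\Delta_x. \tag{8}$$

Hence $t-\rho\ge\frac12(1-\rho)t-\frac32\Delta_x$. Since $t_z(a)\le1/2$, the definition of $\Delta_z$ gives $t_z(b)-\rho\le2\Delta_z$. Subtracting, and using $\mathbb E\,t_x(b)\le\mathbb E\,t_z(b)$, we obtain

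$$\mathbb E[\rho(b,a)t_x(b)]\le\mathbb E[3\Delta_x+4\Delta_z].$$

Lemma 1 then yields

$$Q:=\sum_{x\in H}p_x\mathbb E[\rho(b,a)t_x(b)]\lesssim(1+I)D(a). \tag{9}$$

Since $t(1-t)\le\rho(1-t)+(1-\rho)t$, inequality (6) follows from (8), (9) and Lemma 1.

To prove (7), we bound $Q$ from below. Let $Z=\{z,\dots,n\}$, and define

$$\tau(b)=\sum_{i\in b}t_i(a),\qquad \omega(b)=\frac{\tau(b)}{1+\tau(b)}.$$

By (5), $\rho(a,b)\tau(b)\le\rho(b,a)+2m(a,b)$. Thus

$$\rho(b,a)\ge\omega(b)-2m(a,b). \tag{10}$$

For $x\in c$, put $\omega_x(c)=p_x\omega(c)+(1-p_x)\omega(c\setminus x)$. This is the mean of $\omega(b)$ given $b\cup x=c$. Using $t_x(b)\ge P(x,b\cup x)/2$ and (1), we find, for a random field $c$,

$$Q+2I\,D(a)\ge\tfrac12\,\mathbb E\Big[\mathbf 1_{c\subseteq Z}\sum_{x\in c\cap H}\omega_x(c)P(x,c)\Big]. \tag{11}$$

Fix $c\subseteq Z$ with $h=|c\cap H|\ge1$. Write $\pi=P(c\cap H,c)$, $\kappa=h/\tau(c)\le3/2$, $\rho'=\rho(c,a)$ and $m=m(a,c)$. Applying (5) to the members of $c$ inside and outside $H$ gives

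$$\rho'\pi\ge\tfrac23(1-\rho')h-2m,\qquad \rho'(1-\pi)\le3(1-\rho')\tau(c)+6m.$$

Multiplying the second inequality by $2\kappa/9$ and using the first gives $\frac{2\kappa}9\rho'(1-\pi)\le\rho'\pi+4m$. If $m\le1/10$, then $\rho'\ge1/5$ by (10), and it follows that

$$\pi\ge\kappa/6-15m.$$

If $m>1/10$, this inequality holds because its right side is negative.

When $h\ge2$, all the weights $\omega_x(c)$ with $x\in c\cap H$ lie in $[2/5,1]$. For every $h\ge1$, the smallest weight is therefore at least $2/5$ of their average. Consequently

$$\sum_{x\in c\cap H}\omega_x(c)P(x,c)\ge\frac1{15}\sum_{x\in c\cap H}\frac{\omega_x(c)}{\tau(c)}-6m.$$

Insert this in (11), apply (1) again, and use $\tau(b\cup x)\le1+\tau(b)$. Together with (9), this gives

$$\sigma_z I\;\mathbb E\Big[\frac{\tau(b)}{(1+\tau(b))^2}\,\Big|\,b\subseteq Z\Big]\lesssim(1+I)D(a).$$

By (1), the conditional expectation is at least $S\,\mathbb E[(2+\tau(b))^{-2}\mid b\subseteq Z]$. The conditional mean of $\tau(b)$ is at most $1+S$, so Jensen's inequality bounds this below by $S/(3+S)^2$. $\square$

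For $a$ led by $y$, define the provisional scores $u^a$ on $\{y,\dots,n\}$ by

$$u^a_x=\frac{t_x(a)}{1-t_x(a)}\quad\text{if }x\notin H(a),\qquad u^a_x=0\quad\text{if }x\in H(a).$$

Then $u^a_x\le\min(2,3t_x(a))$ and $u^a_y\le1$. We measure vectors by

$$\|f\|_y=|f_y|+\sum_{x>y}p_x|f_x|.$$

This is the expected total of $|f|$ over a field led by $y$. Let $\mathbb E_y$ denote expectation over independent fields, each conditioned to have leader $y$. By (1),

$$\mathbb E_yS(a)\le\mathbb E_y\sum_{x\in a}P(x,a)=1. \tag{12}$$

Finally, put

$$\eta=\sqrt{\varepsilon/\log(1/\varepsilon)}<1,\qquad L=1+\log(1/\eta),\qquad N_0=\{y:\sigma_y\ge\eta\}.$$

The set $N_0$ is an initial segment of the teams. Since $\sigma_y\le\exp(-\sum_{i<y}p_i)$ and $\mu_y=\sigma_y-\sigma_{y+1}$, we have

$$\sum_{y\in N_0}p_y\le L,\qquad\sum_{y\notin N_0}\mu_y\le\eta. \tag{13}$$

**Lemma 3** *There are a set $Y\subseteq N_0$, a function $\psi\ge0$ on nonempty fields, and a class of "typical" fields with the following properties.*

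1. *$\sum_{y\notin Y}\mu_y\lesssim\eta+\sqrt{\varepsilon L}$ and $\sum_{y\in Y}\mu_y\mathbb E_y\psi(a)\lesssim\sqrt{\varepsilon L}$.*

2. *A field conditioned to have leader $y\in Y$ is typical with probability at least $1/2$.*

3. *If $a$ is typical and has leader $y$, then $S(a)\le8$ and $\|u^a\|_y\ge1/320$. Moreover, for all positive $v$ and $\lambda>0$,*

$$\mathbb E_y\|P(\cdot,c)-P_v(\cdot,c)\|\lesssim\psi(a)+\|u^a-\lambda v\|_y.$$

*Proof:* For $a,c$ both led by $y$, put $R(a,c)=1+u^c(a)$ and

$$\psi(a,c)=\min\{1,24\,m(a,c)R(a,c)\}+\mathbf 1_{c\cap H(a)\ne\emptyset}+\mathbf 1_{a\cap H(c)\ne\emptyset}.$$

Let $\psi(a)$ and $R(a)$ be the means over $c$, and let $\gamma_y=\mathbb E_y\psi(a)$. By (12), $\mathbb E_yR\le5$.

Given $a$, the probability that $c$ meets $H(a)$ is at most $J=\min(1,I(a))$. We have $J\le2I/(1+I)$ and $J\le3S/(1+S)$, so (7) implies $J^2\lesssim(1+S)D(a)/\sigma_y$. Using $\min(1,s)\le\sqrt s$, the Cauchy–Schwarz inequality and (12), we get

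$$\gamma_y\lesssim\sqrt{\mathbb E_ym(a,c)}+\sqrt{\mathbb E_yD(a)/\sigma_y}.$$

Under $\mathbb E_y$, the pair $(a,a\cup c)$ has the law of $(A,A\cup A')$ given that $y$ leads $A$ and $A'\subseteq\{y,\dots,n\}$. These events are disjoint and have probabilities $\mu_y\sigma_y$. By symmetry and (4),

$$\sum_y\mu_y\sigma_y\mathbb E_ym\le4\varepsilon.$$

Also $\sum_y\mu_y\mathbb E_yD(a)\le9\varepsilon$. Since $\mu_y/\sigma_y=p_y$, Cauchy–Schwarz and (13) give

$$\sum_{y\in N_0}\mu_y\gamma_y\lesssim\sqrt{\varepsilon L}.$$

Part 1 follows with $Y=\{y\in N_0:\gamma_y\le1/8\}$. Call $a$ *typical* if $S(a)\le8$, $R(a)\le40$ and $\psi(a)\le1/2$. Markov's inequality gives part 2.

For part 3, fix a typical $a$, and call $c$ *good* if $\psi(a,c)<1$. The probability $q$ that $c$ is not good satisfies $q\le\psi(a)\le1/2$. For good $c$, write $\rho=\rho(a,c)$, $\rho'=1-\rho$, $m=m(a,c)$ and $R=R(a,c)$. Applying (5) in both directions gives

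$$\sum_{i\in c}|\rho u^a_i-\rho'P(i,c)|\le6m,\qquad\sum_{i\in a}|\rho'u^c_i-\rho P(i,a)|\le6m.$$

Since $mR<1/24$, the second inequality implies $\rho'R\ge1-6m\ge3/4$. Put $X=u^a(c)$. The first inequality and (2) then give

$$X\ge\frac1{2R},\qquad\sum_{i\in c}\Big|P(i,c)-\frac{u^a_i}X\Big|\le\frac{12m}{\rho'}\le\psi(a,c). \tag{14}$$

By Cauchy–Schwarz, $\|u^a\|_y=\mathbb E_yX\ge(1-q)^2/80\ge1/320$. We also have $\mathbb E_y[\mathbf 1_{\rm good}/X]\le80$.

Among the values that $X$ takes on good fields, let $\theta>0$ be the smallest with $\Pr(\text{good},X\le\theta)\ge q$. Then $\Pr(\text{good},X<\theta)\le q$ and $q/\theta\le80$. It follows that

$$\mathbb E_y\frac1{\max(X,\theta)}\le160.$$

Adding a team to $c$ cannot decrease $X$. Hence (1) gives

$$\mathbb E_y\frac{\sum_{i\in c}|u^a_i-\lambda v_i|}{\max(X,\theta)}\le160\,\|u^a-\lambda v\|_y.$$

For good $c$ with $X\ge\theta$, use (14) and (2). The other fields have probability at most $2q$ and error at most $2$. The mean error is therefore at most $5\psi(a)+320\|u^a-\lambda v\|_y$. $\square$

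The next lemma bounds the disagreement between provisional scores by a multiple of $\varepsilon$. A bound of order $\sqrt\varepsilon$ would not be enough, because Lemma 5 divides the disagreement by $\eta$.

**Lemma 4** *One can choose a typical field $a_y$ led by each $y\in Y$ so that, with $U^y=u^{a_y}/\|u^{a_y}\|_y$,*

$$\sum_{y\in Y}\mu_y\psi(a_y)\lesssim\sqrt{\varepsilon L},\qquad \mathcal E:=\sum_{\substack{z,y\in Y\\z<y}}\mu_z\mu_y\big\|U^z-\|U^z\|_yU^y\big\|_y\lesssim\varepsilon.$$

*Proof:* Let $a,b$ be typical, with leaders $z<y$. We claim that

$$\begin{aligned}\inf_{\lambda\ge0}\|u^a-\lambda u^b\|_y\lesssim{}&D(a,b)+\sum_{x\in H(b)}p_xt_x(a)(1-t_x(a))\\&+\sum_{x\in H(a)}p_xt_x(b)(1-t_x(b))+\mathbf 1_{y\in H(a)}S(a).\end{aligned}\tag{15}$$

If $y\in H(a)$, then $\|u^a\|_y\le3S(a)$, and we take $\lambda=0$.

Otherwise put $\rho=\rho(a,b)$ and $g=\|\rho u^a-(1-\rho)u^b\|_y$. Consider a coordinate $x\ge y$. Outside $H(a)\cup H(b)$, the difference has absolute value at most $9\Delta_x$. In exactly one of these sets, it is at most $t/(1-t)\le9t(1-t)$, where $t\le2/3$ is the value of $t_x$ for the other field. In both sets it is zero. Since $y\in b$ and $S(a),S(b)\le8$, Lemma 1 bounds $g$ by a constant times the right side of (15).

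Now $\|u^a\|_y\le26$ and $\|u^b\|_y\ge1/320$, so $(1-\rho)/320\le g+26\rho$. Thus $\rho$ or $g$ exceeds a positive universal constant. In the first case take $\lambda=(1-\rho)/\rho$, and in the second take $\lambda=0$. This proves (15).

By the triangle inequality,

$$\big\|U^z-\|U^z\|_yU^y\big\|_y\le2\inf_{\lambda\ge0}\|U^z-\lambda U^y\|_y.$$

The right side is at most $640$ times the left side of (15), with $a=a_z$ and $b=a_y$.

Draw the $a_y$ independently, each conditioned to be typical and led by $y$. Conditioning on being typical multiplies probabilities by at most two. We may therefore average (15) over independent fields, restricted to typical ones, at the cost of a constant.

The first term of (15) contributes $O(\varepsilon)$ by Lemma 1. The next two do so by (6), since typical fields have $I\le12$. For the last term, (7) gives

$$\sum_{y\in H(a)}\mu_yS(a)\le\sigma_zI(a)S(a)\lesssim D(a).$$

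Thus $\mathbb E\,\mathcal E\lesssim\varepsilon$. Lemma 3 bounds the mean of $\sum_y\mu_y\psi(a_y)$. By Markov's inequality, some draw makes both sums at most three times their means. $\square$

**Lemma 5** *For the vectors of Lemma 4, there are positive scores $v$ and numbers $\lambda_y>0$ such that*

$$\sum_{y\in Y}\mu_y\|U^y-\lambda_yv\|_y\lesssim\mathcal E/\eta+\eta L.$$

*Proof:* Every entry of $U^y$ is at most $K=640$. Put $\nu_y=\mu_y$ for $y\in Y$, and put $\nu_y=0$ and $U^y=0$ otherwise. For $x\ge y$, define

$$G^y_x=\sum_{z\le y}\nu_zU^z_x,\qquad w_y=\|G^y\|_y,\qquad \Gamma^y=G^y-w_yU^y.$$

The norm is additive on nonnegative vectors. Hence $w_y\ge\nu_y$ and $\sum_y\nu_y\|\Gamma^y\|_y\le\mathcal E$. Let $\bar w_y=\max(w_y,\eta)+\eta^2$, and set

$$W_0=1,\qquad W_y=\frac{W_{y-1}}{1-\nu_y/\bar w_y},\qquad \lambda_y=\frac{W_y}{\bar w_y},\qquad v_y=\frac{G^y_y+\kappa_y}{W_y},$$

where $\kappa_y=(\bar w_y-w_y)U^y_y$. Then $\nu_y\lambda_y=W_y-W_{y-1}$. Also $0\le\kappa_y\le2\eta$, and $\kappa_y=0$ outside $N_0$.

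At the leader's coordinate, $|U^y_y-\lambda_yv_y|=|\Gamma^y_y|/\bar w_y$. These coordinates contribute at most $\mathcal E/\eta$.

For the other coordinates, put $F^z=U^z-G^z/\bar w_z$. The recursion gives

$$\frac{G^z_x}{W_z}-\frac{G^{z-1}_x}{W_{z-1}}=\frac{\nu_zF^z_x}{W_{z-1}}.$$

So for $x>y$,

$$U^y_x-\lambda_yv_x=F^y_x-\lambda_y\Big(\sum_{y<z\le x}\frac{\nu_zF^z_x}{W_{z-1}}+\frac{\kappa_x}{W_x}\Big).$$

Since $\sum_{y<z}\nu_y\lambda_y\le W_{z-1}$, each residual is passed back to earlier leaders with total weight at most one. Therefore

$$\sum_{y<x}\nu_y|U^y_x-\lambda_yv_x|\le2\sum_{z\le x}\nu_z|F^z_x|+\kappa_x. \tag{16}$$

Call $z\in Y$ *thin* if $w_z<\eta$. For $z\in Y$, we have

$$|F^z_x|\le|\Gamma^z_x|/\eta+(\eta+\mathbf 1_{z\text{ thin}})U^z_x.$$

Multiply (16) by $p_x$ and sum over $x$. By (13), the result is at most

$$\frac{2\mathcal E}\eta+2\eta+2\eta L+2\sum_xp_xX_x,\qquad\text{where }X_x=\sum_{z\le x,\ z\text{ thin}}\nu_zU^z_x.$$

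It remains to bound the last sum, and we may suppose that some leader is thin. Let $z^*$ be the last thin leader. For $x\notin N_0$, we have $X_x\le G^{z^*}_x$. These teams contribute at most $w_{z^*}<\eta$.

For $x\in N_0$, put $\epsilon_x=\sum_{z\le x}\nu_z|\Gamma^z_x|$, so that $\sum_xp_x\epsilon_x\le\mathcal E$. A thin $z$ satisfies $G^z_x\le K\eta+|\Gamma^z_x|$. Hence

$$X_x^2\le2\sum_{z\le x,\ z\text{ thin}}\nu_zU^z_xG^z_x\le2K\eta X_x+2K\epsilon_x.$$

This implies $X_x\le4K\eta+\epsilon_x/\eta$. By (13), these teams contribute at most $4K\eta L+\mathcal E/\eta$.

Finally, raise any zero scores by an amount small enough to add at most $\eta$ to the total error. $\square$

We can now prove the main result.

**Theorem 1** *(Stability of Luce's theorem). There is a universal constant $C$ with the following property. Under independent entry, if a rule has violation $\mathcal V\le\varepsilon$, where $0<\varepsilon\le1/2$, then there are positive scores $v$ with*

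$$\mathcal M(v)\le C\sqrt{\varepsilon\log(1/\varepsilon)}.$$

*Proof:* Take $v$ from Lemma 5. For each $y\in Y$, apply part 3 of Lemma 3 to $a_y$ with $\lambda=\lambda_y\|u^{a_y}\|_y$, noting that $\|u^{a_y}\|_y\le25$. Fields with other leaders have error at most $2$. Lemmas 3, 4 and 5 give

$$\mathcal M(v)\lesssim\eta+\sqrt{\varepsilon L}+\varepsilon/\eta+\eta L.$$

Since $L\lesssim\log(1/\varepsilon)$, each term is $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. $\square$

### 3.2. *Merged contests and the converse*

Let $\mathcal M^+(v)$ be the misfit on the merged contest $A\cup A'$.

**Corollary 1** *Under independent entry, all positive scores satisfy*

$$\mathcal M^+(v)\le8\big(\mathcal V+\mathcal M(v)\big),\qquad\mathcal V\le2\mathcal M^+(v)+\mathcal M(v).$$

*Proof:* For probability vectors, the left side of (3) is at least $\|f-h\|$. Apply (3) to $P(\cdot,B)$ and $P_v(\cdot,B)$ to obtain the first inequality. For the second, replace $P(x,B)$, $P(A,B)$ and $P(x,A)$ in turn by their values under $P_v$, which satisfies Axiom 1. $\square$

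Thus the violation is small if and only if one vector of scores fits both the fields and their mergers, uniformly in $n$. Any independent entry probabilities $q_x\in(0,1)$ arise from a merger with $p_x=1-\sqrt{1-q_x}$. The axiom can therefore also be checked by deleting teams from scheduled contests, retaining each with probability $1/(2-p_x)$.

## 4. APPLICATIONS

### 4.1. *Testing the choice axiom*

Fix the entry probabilities, and let $k=\sum_xp_x$ be the expected size of a field. Call a rule *$\delta$-far* if every vector of scores has misfit greater than $\delta$.

We use a theorem of Chan et al. (2014). Given independent samples from two unknown distributions on $s$ points, one can distinguish equality from $\ell_1$ distance at least $\gamma$, with any fixed error probability, using $O(s^{2/3}\gamma^{-4/3}+s^{1/2}\gamma^{-2})$ samples.

**Theorem 2** *Let $0<\delta\le1/2$, let misfit be measured under independent entry, and suppose the analyst can choose contests. There are nonadaptive tests that accept every rule satisfying Axiom 1 and reject every $\delta$-far rule, each with probability at least $2/3$, using either*

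1. *the exact expected shares in $O(\delta^{-2}\log(1/\delta))$ contests; or*

2. *an expected $O\big((k+1)^{2/3}\delta^{-5}\log^{5/2}(1/\delta)\big)$ observations of independent winners, if contests can be repeated.*

*Proof:* By Theorem 1, a $\delta$-far rule has $\mathcal V>\varepsilon_0=c\delta^2/\log(1/\delta)$ for a small universal $c$. Draw $r=\lceil80/\varepsilon_0\rceil$ independent pairs $(A_j,B_j)$ distributed as $(A,A\cup A')$. Let $\bar V$ be their average violation.

Under Axiom 1, $\bar V=0$. For a $\delta$-far rule, the bound $0\le V\le2$ and Chebyshev's inequality give $\bar V\ge\varepsilon_0/2$ with probability at least $9/10$. This proves part 1.

For part 2, fix these pairs and define two experiments. In the first, choose $j$ uniformly and run $B_j$. Report $(j,x)$ if the winner $x$ belongs to $A_j$, and report $(j,\ast)$ otherwise. The second experiment is the same, except that a winner belonging to $A_j$ is replaced by the winner of an independent run of $A_j$. When $A_j$ is empty, both report $(j,\ast)$.

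The $\ell_1$ distance between the two distributions is exactly $\bar V$. Their common domain has expected size $r(k+1)$. Apply the test of Chan et al. with $\gamma=\varepsilon_0/2$ and error probability $1/10$. By Jensen's inequality, the expected number of runs is $O((k+1)^{2/3}\varepsilon_0^{-5/2})$. $\square$

For the uniform distribution on all subsets and fixed $\delta$, the second test needs only $O(n^{2/3})$ observed winners. This is fewer than one per team when $n$ is large. It does not contradict the exponential bound of Seshadri and Ugander (2019), whose analyst cannot arrange to repeat contests.

### 4.2. *Rationalizing deterministic choice*

Suppose that a chooser selects one alternative $\chi(C)$ from each contest. Classically, these choices maximize a linear order if and only if deleting rejected alternatives never changes the choice (Arrow 1959). Theorem 1 makes this statement robust.

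**Corollary 2** *Under independent entry, suppose that the event*

$$\chi(A\cup A')\in A\quad\text{and}\quad\chi(A)\ne\chi(A\cup A')$$

*has probability at most $\varepsilon$, where $0<\varepsilon\le1/4$. Then some linear order selects $\chi(A)$ from $A$ except with probability $O(\sqrt{\varepsilon\log(1/\varepsilon)})$.*

*Proof:* Give the whole prize to the chosen alternative. Then $V$ equals two on the displayed event and zero otherwise. Order the alternatives by the scores of Theorem 1, breaking ties in a fixed way. If $\chi(A)$ is not first in $A$, its predicted share is at most $1/2$, so the error on $A$ is at least one. $\square$

## 5. RELATIONSHIP TO MAXIMUM LIKELIHOOD SCORES

The scores of Theorem 1 were built for the proof. Schnakenberg and Penn (2013) instead require each team's predicted total winnings to equal its actual total, which is also the first-order condition for conditional logit. In our population setting, call positive scores $v^*$ *accurate* if

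$$\mathbb E[\mathbf 1_{x\in A}P_{v^*}(x,A)]=\mathbb E[\mathbf 1_{x\in A}P(x,A)]\quad\text{for all }x.$$

These scores also have a universal guarantee, although we prove a weaker rate.

**Theorem 3** *Under the hypotheses of Theorem 1, any accurate scores satisfy*

$$\mathcal M(v^*)\lesssim\varepsilon^{1/4}\log^{3/4}(1/\varepsilon).$$

*Proof:* Take $v$ from Theorem 1, and renumber the teams in decreasing order of $v_x/v^*_x$. In a field $A$, write $Q_x=P_v(x,A)$ and $Q^*_x=P_{v^*}(x,A)$. For $x<y$ in $A$, the number $d_{xy}=Q_xQ^*_y-Q_yQ^*_x$ is nonnegative, and

$$\|Q-Q^*\|\le2\sum_{x<y}d_{xy}.$$

For an initial segment $T$, the sum of $d_{xy}$ over $x\in T$ and $y\notin T$ equals $Q(T\cap A)-Q^*(T\cap A)$. By accuracy, its mean is at most $\mathcal M(v)$.

Fix an integer $r\ge2$. Proceeding greedily, make at most $2r$ cuts in the order so that each resulting group is a single team or has expected $Q$-share at most $1/r$. Pairs in different groups contribute at most $2r\mathcal M(v)$ to $\mathbb E\sum d_{xy}$.

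For a group $G$ with more than one team, put

$$f_G(s)=\sum_{x\in G}\frac{p_xv_x}{v_x+s}.$$

We have $P_v(x,A\cup x)\le2v_x/(v_x+v(A))$, and $P_{v^*}(y,A\cup x)\le P_{v^*}(y,A)$ for $y\in A$. By (1) and $d_{xy}\le Q_xQ^*_y$, pairs within groups contribute at most

$$2\,\mathbb E\big[\mathbf 1_{A\ne\emptyset}\max_Gf_G(v(A))\big].$$

Let $\Phi(s)=\Pr(v(A)\le s)$. By (1), $\mathbb Ef_G(v(A))\le1/r$. As $f_G$ is decreasing, $f_G(s)\le1/(r\Phi(s))$. Moreover, $1-e^{-u}\ge u/(1+u)$ gives, for $s>0$,

$$\Phi(s)\le e\,\mathbb Ee^{-v(A)/s}\le\exp(1-f_G(s)).$$

The variable $\Phi(v(A))$ stochastically dominates a uniform variable. The contribution within groups is therefore at most

$$2\int_0^1\min\Big\{\frac1{ru},\,1+\log\frac1u\Big\}\,du\lesssim\frac{\log r}r.$$

We conclude that $\mathcal M(v^*)\lesssim r\mathcal M(v)+(\log r)/r$. Choose $r$ of order $(\log(1/\varepsilon)/\varepsilon)^{1/4}$. $\square$

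## 6. SOCIAL CHOICE THEORETIC LIMITS

### 6.1. *Majority cycles attain the bound*

When shares come from an electorate, Theorem 1 supplies an approximate representative voter. The bound cannot be improved by assuming that the actual voters are rational.

**Theorem 4** *(Sharpness). There is a universal $c>0$ such that, for every $0<\varepsilon\le1/2$, some electorate with three preference orders and some independent entry probabilities satisfy $\mathcal V\le\varepsilon$ and*

$$\mathcal M(v)\ge c\sqrt{\varepsilon\log(1/\varepsilon)}\quad\text{for all positive }v.$$

*Proof:* Arrange candidates in tiers of three. Three equal factions all prefer earlier tiers to later ones. Within each tier they have the cyclic preferences of Section 1.

Fix $0<\zeta\le1/100$. Starting from $s_1=1$, give each candidate in tier $j$ the entry probability $p_j=\zeta/s_j$, and put $s_{j+1}=s_j(1-p_j)^3$. Thus $s_j$ is the probability that a field misses all tiers before $j$. Add tiers as long as $s_j\ge6\zeta$.

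Every $p_j$ lies in $[\zeta,1/6]$, and the final value of $s$ lies in $[3\zeta,6\zeta)$. Taking logarithms shows that $\Lambda=\sum_jp_j$ lies between two positive constant multiples of $\log(1/\zeta)$.

The violation $V(A,B)$ is zero unless the first tier meeting $B$ is contained in $B$ and has exactly two members in $A$. In that case it equals $2/9$. Hence

$$\mathcal V=\tfrac23\sum_js_j^2p_j^3(1-p_j)\le\zeta^2\Lambda.$$

For any scores, each tier contains a pair whose majority winner has a score no greater than the loser's. Suppose a field misses all earlier tiers and meets this tier in exactly that pair. The winner receives $2/3$ but is predicted at most $1/2$, so the error is at least $1/3$. Therefore

$$\mathcal M(v)\ge\tfrac13\sum_js_jp_j^2(1-p_j)\ge\tfrac5{18}\zeta\Lambda.$$

Take $\zeta=c_0\sqrt{\varepsilon/\log(1/\varepsilon)}$ with $c_0$ a sufficiently small universal constant. $\square$

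The construction also shows that Corollary 2 is sharp. Within the first tier present, choose the majority winner from a pair and a fixed member from the triple. Violations have probability at most $3\zeta^2\Lambda$, while every linear order errs with probability at least $5\zeta\Lambda/6$.

### 6.2. *Correlated entry*

Some restriction on entry is necessary. Take $r$ disjoint copies of the three candidates in Section 1, and let a field be a uniformly chosen pair from one copy. When pairs from different copies are merged, give half the prize to each pair and divide each half in its original proportions.

A violation can occur only if both fields come from the same copy, so $\mathcal V\le2/r$. Yet any scores have error at least $1/3$ on one pair in each copy, so their misfit is at least $1/9$. Thus, for arbitrary schedules, a vanishing violation need not imply a vanishing misfit.

## 7. CONCLUSIONS AND EXTENSIONS

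Under independent entry, the justification for contest scores survives approximate satisfaction of the choice axiom. An average violation of $\varepsilon$ permits a misfit of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ and no more, however many teams compete and however unequal they are. A small random sample of nested contests can therefore detect any substantial failure of the scoring model.

Three questions remain. Our constant is large and has not been optimized, so the theorem gives the correct rate but not yet a useful numerical threshold. We do not know whether accurate scores attain the rate of Theorem 1. Finally, Section 6.2 rules out a theorem for all schedules, but leaves open which forms of correlated entry preserve stability.

## REFERENCES

Arrow, Kenneth J. 1959. "Rational Choice Functions and Orderings." *Economica* 26:121–127.

Cerreia-Vioglio, Simone, Per Olov Lindberg, Fabio Maccheroni, Massimo Marinacci and Aldo Rustichini. 2021. "A Canon of Probabilistic Rationality." *Journal of Economic Theory* 196:105289.

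Chan, Siu-On, Ilias Diakonikolas, Gregory Valiant and Paul Valiant. 2014. "Optimal Algorithms for Testing Closeness of Discrete Distributions." *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*.

Dinur, Irit and David Steurer. 2014. "Direct Product Testing." *Proceedings of the 29th IEEE Conference on Computational Complexity*.

Fox, Jacob and Benny Sudakov. 2008. "Unavoidable Patterns." *Journal of Combinatorial Theory, Series A* 115:1561–1569.

Georgakopoulos, Agelos and Konstantinos Tyros. 2018. "The Bradley–Terry Condition Is $L_1$-Testable." *Discrete Mathematics* 341.

Hausman, Jerry and Daniel McFadden. 1984. "Specification Tests for the Multinomial Logit Model." *Econometrica* 52:1219–1240.

Jech, Thomas. 1983. "The Ranking of Incomplete Tournaments: A Mathematician's Guide to Popular Sports." *American Mathematical Monthly* 90:246–266.

Kalai, Gil. 2002. "A Fourier-Theoretic Perspective on the Condorcet Paradox and Arrow's Theorem." *Advances in Applied Mathematics* 29:412–426.

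Kaplan, Edward L. and Paul Meier. 1958. "Nonparametric Estimation from Incomplete Observations." *Journal of the American Statistical Association* 53:457–481.

Luce, R. Duncan. 1959. *Individual Choice Behavior: A Theoretical Analysis*. New York: Wiley.

Lynden-Bell, Donald. 1971. "A Method of Allowing for Known Observational Selection in Small Samples Applied to 3CR Quasars." *Monthly Notices of the Royal Astronomical Society* 155:95–118.

Mossel, Elchanan. 2012. "A Quantitative Arrow Theorem." *Probability Theory and Related Fields* 154:49–88.

Schnakenberg, Keith and Elizabeth Maggie Penn. 2013. "Scoring from Contests." Manuscript, August 4.

Seshadri, Arjun and Johan Ugander. 2019. "Fundamental Limits of Testing the Independence of Irrelevant Alternatives in Discrete Choice." *Proceedings of the 20th ACM Conference on Economics and Computation*. Full version, arXiv:2001.07042.
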